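# Bohull: Learning from Convex Constraints over Non-Convex Sets through the Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Given independent random convex constraints, we seek a point of a prescribed, possibly non-convex, set $W\subset\mathbb R^p$ that satisfies a fresh constraint with probability $1-\varepsilon$. This covers scenario optimization with integer variables and proper adversarially robust learning of linear classifiers. The known general sample bounds are linear in the Helly number $h$ of $W$, which is $2^p$ for the integer lattice. We show that the usual estimator can require this many examples, already in the plane, but that the sample complexity of the problem is only logarithmic in $h$. Our estimator solves the problem on bootstrap subsamples and intersects convex hulls of the solutions. It reaches confidence $1-\delta$ with $O\big(p^4(p\log 2p+\log(h/\delta))/\varepsilon\big)$ examples, and we prove a lower bound of order $\log(h/\delta)/\varepsilon$ for every $W$ with $h\geq2$. For mixed-integer programs, this gives a polynomial bound that depends neither on the range of the variables nor on the complexity of the constraints.

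## 1 Introduction

In many learning problems, each example confines the parameter to a convex set. A labelled point and all its adversarial perturbations do so for a linear classifier, and so does one realization of the uncertainty in a robust convex program. The standard method, called the *scenario approach*, minimizes a cost under the sampled constraints. Convex sets have infinite VC dimension, so uniform convergence does not apply. Nevertheless, about $p/\varepsilon$ examples suffice when the parameter ranges over a convex subset of $\mathbb R^p$ (Calafiore & Campi, 2005; Campi & Garatti, 2008).

Less is known when the parameter must belong to a non-convex set $W$. Calafiore et al. (2012) treated mixed-integer programs, and De Loera et al. (2018) treated general sets. Their bounds are linear in the Helly number of $W$, hence exponential in the number of integer variables. In robust classification, VC classes can now be learned at the optimal rate, but with predictors outside the class (Montasser, 2026; Hanneke & Shaeiri, 2026), and staying inside it may be impossible (Montasser et al., 2019). To our knowledge, it was open whether the linear dependence on the Helly number is inherent to learning from convex constraints.

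We show that the right dependence is logarithmic, using the idea behind the Bolasso (Bach, 2008). There, an inconsistent estimator has one reliable feature: it retains the relevant variables, except with exponentially small probability. Intersecting many replications isolates that feature, and the bootstrap supplies the replications from one dataset. The reliable feature here is that every bad point is separated from the solution by a *fixed* half-space, except with exponentially small probability. Intersecting convex hulls of replications thus removes the bad points. A number of replications proportional to $h$ ensures that a point of $W$ survives. With separate datasets, the sample size would again be linear in $h$. With the bootstrap, only the logarithm of the number of replications is paid for. We call the procedure *Bohull* (**bo**otstrapped **hull** intersection).

Several ingredients have appeared before. Bousquet et al. (2020) use a Helly property to project a near-unanimous vote back into a class, at a cost polynomial in the corresponding Helly-type number. Basu and Oertel (2017) study deep points constrained to a set $W$, and Kamp et al. (2017) aggregate models trained on disjoint samples through Radon points. Our union bound is a form of sample compression (Littlestone & Warmuth, 1986).

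Section 2 analyzes the usual estimator and gives the lower bounds. Section 3 presents Bohull and its guarantee, and Section 4 gives applications. All proofs are in Appendix A.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\operatorname{conv}$ and $\operatorname{aff}$ for convex and affine hulls. Logarithms are natural unless a base is shown. Constants hidden in $O(\cdot)$ are universal.

## 2 Analysis of the Scenario Estimate

### 2.1 Assumptions

Let $W\subset\mathbb R^p$ be known and non-empty. Its *Helly number* $h(W)$ is the smallest positive integer $h$ with the following property: a finite family of convex sets has a common point in $W$ whenever each subfamily of at most $h$ members has one. If there is no such integer, $h(W)=\infty$.

We observe independent copies $K_1,\dots,K_n$ of a random set $K\subset\mathbb R^p$ with unknown distribution. The *violation probability* of $w\in\mathbb R^p$ is
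$$V(w)=\mathbb P(w\notin K).$$
We use three assumptions.

**(A1)** $K$ is an intersection of open or closed half-spaces.

**(A2)** The Helly number $h=h(W)$ is finite.

**(A3)** Some $\mathbf w\in W$ satisfies $V(\mathbf w)=0$.

Assumption (A1) allows all closed convex sets, including $\mathbb R^p$. Assumption (A2) is necessary by Proposition 2, and (A3) is removed in Section 4.3. As usual, the maps and events considered are assumed measurable.

### 2.2 Scenario Estimation

A *solver* is a fixed map that takes a finite list of constraints with a common point in $W$ and returns such a point. The *scenario estimate* is its output on the whole sample. Our bounds on $V$ hold for any solver. In optimization, the solver minimizes a quasi-convex cost $c$. Whenever we mention a cost, we assume that these minima are attained.

### 2.3 Sample Complexity - General Results

We ask how large $n$ must be to find $\hat w\in W$ with $V(\hat w)\leq\varepsilon$ with probability $1-\delta$. Earlier results cover four situations.

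1. If $W$ is convex and minimizers are unique, $O((p+\log(1/\delta))/\varepsilon)$ examples suffice (Campi & Garatti, 2008).
2. If $W$ is a union of $N$ points or convex sets, a union bound adds $O(\log N/\varepsilon)$ (Luedtke & Ahmed, 2008; Mohajerin Esfahani et al., 2015). For integer variables, this grows with their range.
3. If the constraints have bounded description complexity, VC bounds apply and grow with that complexity (Alamo et al., 2009).
4. In general, the bounds are linear in $h$ (Calafiore et al., 2012; De Loera et al., 2018).

### 2.4 Dependence on the Helly Number

The last bound cannot be improved by a better analysis of the same estimator.

**Proposition 1.** *For every integer $D\geq1$, there is a compact set $W\subset\mathbb R^2$ with $h(W)\leq6D+7$ and the following property. For every $\varepsilon\leq1/2$, there is a distribution satisfying (A1) and (A3) such that the feasible point of $W$ with smallest first coordinate is unique and, if $n\leq D/(16\varepsilon)$, has violation probability above $\varepsilon$ with probability at least $1/2$.*

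For arbitrary estimators, we obtain a much smaller lower bound, valid for every $W$.

**Proposition 2.** *Let $2\leq s\leq h(W)$ be an integer, $\varepsilon\leq1/4$ and $\delta\leq1/8$. Suppose that a possibly randomized estimator $\hat w\in W$ satisfies $\mathbb P(V(\hat w)>\varepsilon)\leq\delta$ for all distributions satisfying (A1) and (A3). Then*
$$n\geq\max\Big\{\frac{\log_2(s-1)}{8\varepsilon},\ \frac{\log(1/(2\delta))}{4\varepsilon}\Big\}.$$

To reach this bound, we use a property shared by all solvers. From now on, $A=2(32(p+1))^p$.

**Proposition 3.** *Assume (A1). For every $v\in\mathbb R^p$, there is a set $H_v$, depending only on $v$ and the distribution of $K$, which is an open half-space or empty, does not contain $v$, and satisfies for all $n\geq0$*
$$\mathbb P(K_1\cap\dots\cap K_n\not\subset H_v)\leq A\exp\Big(-\frac{nV(v)}{5(p+1)}\Big).$$

Each replication may have a large violation probability. Still, even exponentially many replications are unlikely to surround a given bad point.

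## 3 Bohull: Bootstrapped Hull Intersection

Multiplicities are irrelevant for constraints, so we use the bootstrap in its subsampling form. Each subsample retains each example with probability $1/(2p^2)$, independently across examples and subsamples. Let $w^k$ be the output of the solver on the $k$-th subsample, and define
$$C_m=\bigcap_{E\subset[m],\ |E|\leq2p^2}\operatorname{conv}\{w^k:k\in[m]\setminus E\}.$$
These are the points that stay in the convex hull whichever $2p^2$ replications are deleted. The sets $C_m$ are polytopes, possibly empty, and they increase with $m$.

> **Algorithm 1: Bohull**
>
> **Input:** constraints $K_1,\dots,K_n$ and a solver.
>
> For $m=1,2,\dots$:
>
> 1. Draw a subsample, retaining each constraint with probability $1/(2p^2)$.
> 2. Run the solver on it to obtain $w^m$.
> 3. If $C_m\cap W\neq\varnothing$, return any $\hat w\in C_m\cap W$.

The algorithm does not need to know $h$, $\varepsilon$ or $\delta$. Our main result is the following.

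**Proposition 4.** *Assume (A1–3). For all $m\geq1$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\exists w\in C_m:\ V(w)>\varepsilon\big)\leq(Am^2)^{p^2}\exp\Big(-\frac{n\varepsilon}{30(p+1)^2}\Big).\tag{1}$$
*Algorithm 1 stops after at most $2p^2h+1$ replications. Its output satisfies $V(\hat w)\leq\varepsilon$ with probability at least $1-\delta$ as soon as*
$$n\geq n_0:=\Big\lceil\frac{30(p+1)^2}{\varepsilon}\Big(p^2\log\big(A(2p^2h+1)^2\big)+\log\frac1\delta\Big)\Big\rceil.\tag{2}$$
*If the solver minimizes a quasi-convex cost $c$, then $c(\hat w)$ is at most the cost of the scenario estimate, and hence at most $c(\mathbf w)$.*

As for the Bolasso, the bound (1) sets a polynomial in $m$ against an exponential in $n$. It gives
$$n_0=O\Big(\frac{p^5\log 2p+p^4\log h+p^2\log(1/\delta)}{\varepsilon}\Big).$$
Together with Proposition 2, this shows that **every $W\subset\mathbb R^p$ with $h\geq2$ has sample complexity $\log(h/\delta)/\varepsilon$, up to a factor polynomial in $p$.** On the planar sets of Proposition 1, Bohull needs exponentially fewer examples than the estimator that it resamples, with no increase in cost. It may leave some sampled constraints unsatisfied.

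## 4 Applications

### 4.1 Mixed-integer programs

For $W=\mathbb Z^a\times\mathbb R^b$ with $a+b=p$, the Helly number is $2^a(b+1)$ (Doignon, 1973; Hoffman, 1979; Averkov & Weismantel, 2012). Intersecting $W$ with a convex set does not increase it. Proposition 4 therefore replaces a sample size of order $2^a(b+1)/\varepsilon$ by
$$O\big((p^5\log2p+p^2\log(1/\delta))/\varepsilon\big).$$
For $\mathbb Z^p$, Proposition 2 gives a lower bound of order $p/\varepsilon$. The gain is statistical: the number of solver calls may still be exponential in $a$.

### 4.2 Robust linear classification

Let $U(x)\subset\mathbb R^p$ be an arbitrary set of perturbations of $x$, and put $\operatorname{sign}(0)=1$. An example $(x,y)$ defines
$$K=\{w:\operatorname{sign}(w^\top x')=y\text{ for all }x'\in U(x)\}.$$
This set satisfies (A1), and $V(w)$ is the robust risk. In the realizable case, Bohull thus turns any robust empirical risk minimizer over $W$ into a proper robust learner with $n_0$ examples, whatever the map $U$.

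### 4.3 Bounded quasi-convex losses

Assumption (A3) can be removed through the reduction of Hopkins et al. (2022).

**Proposition 5.** *Assume (A1–2). There is an estimator $\hat w\in W$ using $n_0+\lceil(n_0+\log(2/\delta))/(2\varepsilon^2)\rceil$ examples such that $V(\hat w)\leq\inf_WV+3\varepsilon$ with probability at least $1-2\delta$.*

Let $f(\cdot,z)$ be losses with values in $[0,1]$ and closed convex sublevel sets. Take $K=\{w:f(w,z)\leq t\}$, with $t$ independent of $z$ and uniform on $[0,1]$. Then $V(w)=\mathbb Ef(w,z)$. All such losses are therefore learnable over $W$ with $\operatorname{poly}(p)\log(h/\delta)/\varepsilon^3$ examples, for $\delta\leq1/2$. This complements the results of Cheng et al. (2026) on Lipschitz losses over bounded integer domains, since it involves neither a Lipschitz constant nor a diameter.

## 5 Conclusion

Learning from convex constraints over a non-convex set requires a number of examples logarithmic in its Helly number, although the usual estimator may need linearly many. Resampling and intersection close this gap without modifying the solver.

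We have not determined the optimal power of $p$, which lattice-specific tools such as the flatness theorem may lower for integer variables. Nor do we know whether the rate $\varepsilon^{-3}$ of Proposition 5 can be improved while keeping the logarithmic dependence on $h$. Finally, our proof uses the geometry of $\mathbb R^p$, and gives no corresponding bound for proper robust learning of arbitrary VC classes.

## Appendix A. Proof of Sample Complexity Results

### A.1 Geometric Lemmas

**Lemma 1.** *If $2\leq s\leq h(W)$, there are $r\geq s$ distinct points $x_1,\dots,x_r\in W$ such that*
$$W\cap\bigcap_{j=1}^r\operatorname{conv}\{x_i:i\neq j\}=\varnothing.$$

*Proof.* Some finite family of convex sets has no common point in $W$, although any $s-1$ of its members have one. Take a minimal subfamily $F_1,\dots,F_r$ with no common point in $W$, so that $r\geq s$. Choose $x_j\in W\cap\bigcap_{i\neq j}F_i$. These points are distinct because $x_j\notin F_j$, and $\operatorname{conv}\{x_i:i\neq j\}\subset F_j$. ∎

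**Lemma 2.** *For every vertex $v$ of $C_m$, there is an array $\iota\in[m]^{p\times p}$ such that*
$$\{v\}=\bigcap_{i=1}^p\operatorname{aff}\{w^{\iota_{i1}},\dots,w^{\iota_{ip}}\}.\tag{3}$$

*Proof.* In each of the finitely many polytopes defining $C_m$, take the face that contains $v$ in its relative interior. Suppose that the affine hulls of these faces share a point $u\neq v$. Then $v\pm t(u-v)\in C_m$ for small $t>0$, which is impossible for a vertex. Their intersection is thus $\{v\}$.

Starting from $\mathbb R^p$, select these affine hulls one at a time so that each lowers the dimension of the running intersection. At most $p$ are selected. Each has dimension at most $p-1$ and is spanned by replications, hence by at most $p$ of them. Repeating entries and rows fills the array. ∎

### A.2 Concentration Inequalities

We use two classical results.

- **Centerpoint theorem** (Rado, 1946). For every probability measure on $\mathbb R^p$, there is a point such that each closed half-space containing it has mass at least $1/(p+1)$.
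- **Net theorem** (Haussler & Welzl, 1987; see also Anthony & Bartlett, 1999, Chapter 4). Consider a class of sets of VC dimension at most $p$, and $L\geq8/\theta$ i.i.d. points. The probability that some set of mass at least $\theta$ contains none of the points is at most $2\sum_{i\leq p}\binom{2L}{i}2^{-\theta L/2}$.

For $t\in(0,1]$, we have $\sum_{i\leq p}\binom{2L}{i}\leq t^{-p}e^{2Lt}$. With $\theta=1/(p+1)$ and $t=\theta/32$, the probability in the net theorem is thus at most
$$Ae^{-\theta L/4}.\tag{4}$$
This also holds for $L<8/\theta$, since (4) then exceeds one.

Finally, if $L$ is binomial with parameters $(n,\pi)$ and $t\geq0$, then
$$\mathbb Ee^{-tL}\leq\exp\big(-n\pi(1-e^{-t})\big)\leq\exp\big(-n\pi t(1-t/2)\big).\tag{5}$$

### A.3 Proof of Proposition 1

**(a) The set $W$.** Consider the complete binary tree of depth $D$. We give each node a closed disk centered on the parabola $y=x^2$, called its *cell*. We also give each left child a vertical segment, called its *wall*. The cell of the root is arbitrary.

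Suppose that level $\ell-1$ is built. In the interior of each of its cells, choose two points of the parabola, one for each child, with the left child to the left. Around the point of each new node $u$, take a closed disk $B_u$ small enough that:

- (i) $B_u$ lies in its parent's cell, and the disks of level $\ell$ have disjoint projections on the horizontal axis;
- (ii) the disks of the left children of level $\ell$ miss the convex hull of the disks of the right children of level $\ell$.

Condition (ii) can be met because points of a parabola are in convex position. The cell of a right child $u$ is $B_u$.

For a left child $u$ with center $o$, let $T_u$ be the convex hull of those disks of level $\ell$ and walls of earlier levels that lie to the right of $B_u$. It is compact and strictly to the right of $B_u$, so the segments from $B_u$ to $T_u$ have bounded slopes. Let the wall of $u$ have midpoint $o+(\tau,0)$ and length equal to the radius of $B_u$. Let the cell of $u$ have center $o$ and radius $\tau/2$. For small $\tau>0$, both lie in $B_u$, and

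- (iii) every segment from the cell of $u$ to $T_u$ meets the wall of $u$.

Let $W$ consist of all the walls and of the centers of the cells of level $D$, which we call *leaves*. By construction, every point of $W$ strictly to the right of the wall of $u$ lies in $T_u$. Distinct points of $W$ with the same abscissa lie on the same wall.

**(b) Its Helly number.** Take $x_1,\dots,x_r$ as in Lemma 1, and put $Z=\bigcap_j\operatorname{conv}\{x_i:i\neq j\}$. This convex set misses $W$.

By Radon's theorem, any four of the $x_i$ split into two groups with intersecting hulls. Deleting one index leaves one group intact, so the hull of any four of the $x_i$ meets $Z$. In particular, each wall contains at most three of them.

Suppose that $r\geq7$, and let $y$ be the seventh point in order of decreasing abscissa. At least four of the $x_i$ are strictly to its right. Consider the left siblings of the nodes on the path from the root to the node of $y$, together with that node itself if $y$ lies on its wall. These are at most $D$ left children. None of their walls is to the right of $y$. Their cells and walls contain every point of $W$ that is not to the right of $y$, except possibly $y$.

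If the cell of such a node $u$ contained four of the $x_i$, then $Z$ would meet both that cell and $T_u$. By (iii), it would meet $W$. Each such cell therefore contains at most three of the $x_i$. Hence $r\leq6D+7$, and Lemma 1 gives $h(W)\leq6D+7$.

**(c) The distribution.** Let $K^{(\ell)}$ be the convex hull of the leaves whose path turns right at level $\ell$. Let $K=K^{(\ell)}$ with probability $2\varepsilon/D$ for each $\ell\in[D]$, and $K=\mathbb R^2$ otherwise. The rightmost leaf satisfies (A3).

Let $x$ be the leaf whose path turns right exactly at the levels observed in the sample. It is feasible. Any other point of $W$ that is not to its right lies in the disk of a left child at an observed level, and is infeasible by (ii). Thus $x$ is the unique minimizer. By (ii) again, it violates $K^{(\ell)}$ for every unobserved $\ell$.

If $n\leq D/(16\varepsilon)$, the expected number of observed levels is at most $D/8$. With probability at least $1/2$, at most $D/4$ levels are observed, and then $V(x)\geq3\varepsilon/2$. ∎

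### A.4 Proof of Proposition 2

The argument combines the Helly obstruction of Bousquet et al. (2020) with random subsets, as in Feldman (2016).

Take $x_1,\dots,x_r$ from Lemma 1, and draw $j^*$ uniformly in $[r]$. With probability $1-4\varepsilon$, an example is $\mathbb R^p$. Otherwise it is $\operatorname{conv}\{x_i:i\in B\}$, where $B$ contains $j^*$ and contains each other index independently with probability $1/2$. Then $V(x_{j^*})=0$. We may reveal the sets $B$ to the estimator.

For each $w\in W$, fix an index $j(w)$ such that $w\notin\operatorname{conv}\{x_i:i\neq j(w)\}$. If $j(w)\neq j^*$, then $w$ violates every example with $j(w)\notin B$, so $V(w)\geq2\varepsilon$. A successful estimator must therefore identify $j^*$.

Say that an index *survives* if it belongs to all the observed sets $B$. Given the data, $j^*$ is uniform on the survivors. Hence
$$\delta\geq\tfrac12\,\mathbb P(\text{an index other than }j^*\text{ survives}).$$
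A given other index survives with probability $(1-2\varepsilon)^n\geq e^{-4\varepsilon n}$, which gives the second bound.

For the first, suppose that $8\varepsilon n\leq\log_2(s-1)$. By Markov's inequality, with probability at least $1/2$, the number $L$ of observed sets $B$ is at most $\log_2(s-1)$. Another index then survives with probability $1-(1-2^{-L})^{r-1}\geq1-1/e$. This gives $\delta\geq(1-1/e)/4>1/8$, a contradiction. ∎

### A.5 Proof of Proposition 3

If $V(v)=0$, take $H_v=\varnothing$. Otherwise, for each $K$ not containing $v$, assumption (A1) provides a vector $a_K$ such that
$$a_K^\top(x-v)>0\quad\text{for all }x\in K.$$
Let $Q$ be the distribution of $a_K$ given $v\notin K$. Let $a$ be a centerpoint of $Q$, and define
$$H_v=\{x:a^\top(x-v)>0\}.$$

Suppose that some $x\in K_1\cap\dots\cap K_n$ lies outside $H_v$. The set $G=\{b:b^\top(x-v)\leq0\}$ contains $a$ and is either a closed half-space or $\mathbb R^p$. Thus $Q(G)\geq\theta=1/(p+1)$. However, $G$ contains no vector $a_{K_i}$ with $v\notin K_i$.

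The sets $\{b:b^\top u\leq0\}$, $u\in\mathbb R^p$, have VC dimension at most $p$. Given the number $L$ of examples that exclude $v$, their vectors $a_{K_i}$ are i.i.d. with distribution $Q$. By (4), the conditional probability of the above event is at most $Ae^{-\theta L/4}$.

Since $L$ is binomial with parameters $(n,V(v))$, we conclude by (5) with $t=\theta/4\leq1/8$, for which $t(1-t/2)\geq\theta/5$. ∎

### A.6 Proof of Proposition 4

Put $q=p^2$, $\eta=\varepsilon/(p+1)$ and $t=\eta/(5(p+1))\leq1/20$.

**(a) The intersection contains a point of $W$.** Let $m>2qh$. Any $h$ of the hulls defining $C_m$ omit at most $2qh$ indices in total. They therefore share a replication, which belongs to $W$. By (A2), $C_m\cap W\neq\varnothing$.

**(b) The intersection contains no bad point.** Suppose that $w\in C_m$ has $V(w)>\varepsilon$. By Carathéodory's theorem, $w$ is a convex combination of at most $p+1$ vertices of $C_m$. A convex set that excludes $w$ excludes one of these vertices, so some vertex $v$ has $V(v)>\eta$. Let $\iota$ be its array from Lemma 2, and let $I$ be the set of entries of $\iota$. Then $|I|\leq q$.

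More than $2q$ replications lie outside $H_v$. Otherwise, deleting them would leave a hull contained in $H_v$, and this hull would not contain $v$. Thus there is a set $J\subset[m]\setminus I$ of size $q$ for which the following event holds:
$$\mathcal E(\iota,J):\quad\text{(3) defines a single point }v,\quad V(v)>\eta,\quad w^k\notin H_v\text{ for all }k\in J.$$

We now fix $\iota$ and $J$ and bound the probability of this event. Call an example *private to* $k\in J$ if it belongs to subsample $k$ and to no other subsample indexed by $I\cup J$. Let $n_k$ be the number of such examples.

Condition on all the inclusion indicators and on the examples in the subsamples indexed by $I$. This determines whether (3) defines a point $v$, and if so it determines $v$ and $H_v$. The private examples remain i.i.d. copies of $K$, and they form disjoint groups for different $k\in J$.

The replication $w^k$ satisfies its private constraints. So $w^k\notin H_v$ implies that their intersection is not contained in $H_v$, and these last events are conditionally independent. When $V(v)>\eta$, Proposition 3 bounds the conditional probability of $\mathcal E(\iota,J)$ by
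$$\prod_{k\in J}Ae^{-tn_k}=A^qe^{-tL},\qquad L=\sum_{k\in J}n_k.$$

The variable $L$ is binomial with parameters $(n,\pi)$, where
$$\pi=q\cdot\frac1{2q}\Big(1-\frac1{2q}\Big)^{|I|+q-1}\geq\frac12\Big(1-\frac1{2q}\Big)^{2q-1}\geq\frac1{2e}.$$
Since $(1-t/2)/(2e)\geq1/6$, inequality (5) gives $\mathbb P(\mathcal E(\iota,J))\leq A^qe^{-nt/6}$. There are at most $m^{2q}$ pairs $(\iota,J)$, and the union bound yields (1).

**(c) The output.** Let $m_0=2qh+1$. By (a), the algorithm stops by step $m_0$. Since the sets $C_m$ increase, $\hat w\in C_{m_0}$. Applying (1) with $m=m_0$ gives the guarantee under (2).

Finally, $\hat w$ is a convex combination of replications, so $c(\hat w)\leq\max_kc(w^k)$ for a quasi-convex $c$. Each $w^k$ minimizes $c$ under a subset of the sampled constraints, so its cost is at most that of the scenario estimate. ∎

### A.7 Proof of Proposition 5

Take the first $n_0$ examples. For each subset of them, replace its members by $\mathbb R^p$, and run Algorithm 1 if the resulting constraints have a common point in $W$. This produces a non-empty list of at most $2^{n_0}$ points of $W$.

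Fix $w\in W$, and let $K'=K$ if $w\in K$ and $K'=\mathbb R^p$ otherwise. The distribution of $K'$ satisfies (A1) and (A3), and one of the runs receives exactly $K_1',\dots,K_{n_0}'$. By Proposition 4, with probability at least $1-\delta$ its output $w'$ satisfies
$$V(w')\leq V(w)+\mathbb P(w'\notin K')\leq V(w)+\varepsilon.$$

Return the member of the list that violates the fewest of the remaining examples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all the empirical violation frequencies are within $\varepsilon$ of their means. Thus $V(\hat w)\leq V(w)+3\varepsilon$ with probability at least $1-2\delta$. The estimator does not depend on $w$, so we may let $V(w)$ decrease to $\inf_WV$. ∎

## References

Alamo, T., Tempo, R., & Camacho, E. F. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Trans. Automat. Control*.

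Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

Averkov, G., & Weismantel, R. (2012). Transversal numbers over subsets of linear spaces. *Adv. Geom.*

Bach, F. R. (2008). Bolasso: Model consistent Lasso estimation through the bootstrap. *ICML*.

Basu, A., & Oertel, T. (2017). Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.*

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.

Calafiore, G. C., & Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Math. Program.*

Calafiore, G. C., Lyons, D., & Fagiano, L. (2012). On mixed-integer random convex programs. *IEEE CDC*.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*

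Cheng, H., Zheng, Y., Molinaro, M., & Basu, A. (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

De Loera, J. A., La Haye, R. N., Oliveros, D., & Roldán-Pensado, E. (2018). Chance-constrained convex mixed-integer optimization and beyond: Two sampling algorithms within S-optimization. *J. Convex Anal.*

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *J. Geom.*

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*.

Hanneke, S., & Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*

Hoffman, A. J. (1979). Binding constraints and Helly numbers. *Ann. New York Acad. Sci.*

Hopkins, M., Kane, D. M., Lovett, S., & Mahajan, G. (2022). Realizable learning is all you need. *COLT*.

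Kamp, M., Boley, M., Missura, O., & Gärtner, T. (2017). Effective parallelisation for machine learning. *NIPS*.

Littlestone, N., & Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.

Luedtke, J., & Ahmed, S. (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*

Mohajerin Esfahani, P., Sutter, T., & Lygeros, J. (2015). Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control*.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Montasser, O., Hanneke, S., & Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.

Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.*
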